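\documentclass[a4paper,12pt]{article}
\usepackage[margin=3cm,footskip=1cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}

\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}[proposition]{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\cI}{\mathcal{I}}
\DeclareMathOperator\E{E}

\title{A short proof of the asymptotic properties of the Poisson intensity
estimator for stationary Gibbs point processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Coeurjolly and Morsli estimate the Poisson intensity parameter of a stationary
Gibbs point process by the number of isolated points divided by the vacant
volume. We give a short proof that this estimator is strongly consistent and
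asymptotically normal, and that it can be studentized without assuming
ergodicity. The proof uses only the Georgii--Nguyen--Zessin formula, the
ergodic theorem and elementary probability.
\end{abstract}

\section{Introduction}

Gibbs point processes are standard models for patterns of interacting points;
see \cite{MW,Der} for introductions. Their limit theory is delicate, because a
model may admit several stationary laws and mixing estimates are known only for
restricted values of the parameters.

A Gibbs model on $\R^d$ is specified by its Papangelou conditional intensity
$\lambda(u,\bx)$, the rate at which a point occurs at $u$ when the other points
form the configuration $\bx$. Coeurjolly and Morsli \cite{CM} consider finite
range models
\begin{equation}\label{eq:model}
\lambda(u,\bx)=\beta\,\widetilde\lambda(u,\bx),\qquad
\widetilde\lambda(u,\emptyset)=1,
\end{equation}
and estimate the \emph{Poisson intensity parameter} $\beta>0$ without knowing
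$\widetilde\lambda$. Their estimator is $N/V$, where $N$ counts the isolated
points in the window and $V$ is the volume left vacant by balls centered at the
points. We give a new proof of their main result, \cite[Proposition~3.2]{CM}.
It rests on one observation. Inserting a point at a vacant location increases
$N-\beta V$ by an explicit bounded amount, and $\beta$ times the integral of
this amount over the vacant set is precisely the empirical variance that
underlies the studentization in \cite{CM}. Two lines of earlier work are
relevant.

The first is the theory of conditionally centered random fields, which began
with \cite{GK,JK} and was extended to non-ergodic settings in
\cite{CJ,CL,Deb}. The proof in \cite{CM} belongs to this line. It bounds third
moments in order to apply a central limit theorem from \cite{CDDL}, where the
ratio $N/V$ already appears for the Strauss model. It then identifies the
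variance through a covariance formula from \cite{CR}, which involves the second
order conditional intensity, and it treats non-ergodic laws by the ergodic
decomposition of Gibbs measures. The proof below needs none of these steps. A
single computation gives the Gaussian limit and its variance, for ergodic and
non-ergodic laws alike.

The second is Stein's method \cite{Ste}, which we use in Tikhomirov's form
\cite{Tik}: a differential equation for the characteristic function. Stein's
method was combined with integration by parts in \cite{PSTU} for Poisson
processes, and by Torrisi \cite{Tor} for processes with a Papangelou
conditional intensity. Torrisi's work is the closest to ours in method.
Formula~\eqref{eq:ibp} below is a case of his integration by parts formula, and
the idea of using it for normal approximation is taken from these two papers.
The limit theorems for Gibbs processes that we know to have been drawn from his
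bounds, \cite[Example~5.9]{Tor} and \cite{NB}, concern interactions that vanish
in the limit. Here the interaction is fixed and arbitrary. What we add is the
observation above, together with a random normalization that is unchanged by
the insertion of a point.

Section~\ref{sec:background} states the two classical tools and the
assumptions. Section~\ref{sec:estimator} defines the estimator, proves the
insertion identities and states the main result. Its proof is in
Appendix~\ref{app:proof}, and a lemma on spatial averages is in
Appendix~\ref{app:lemma}.

\section{Background and assumptions}\label{sec:background}

\subsection{Basic definitions and tools}

Let $\Omega$ be the set of locally finite subsets of $\R^d$, with its usual
$\sigma$-field. We write $\bx_\Lambda=\bx\cap\Lambda$, $|\Lambda|$ for the
volume of $\Lambda$, and $B(u,r)$ for the closed ball with center $u$ and
radius $r$. Throughout, $\bX$ is a stationary point process with law $P$, and
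$\cI$ is the $\sigma$-field of translation invariant events. The law $P$ is
ergodic if it is trivial on $\cI$.

To say that $\bX$ has Papangelou conditional intensity
$\lambda:\R^d\times\Omega\to\R_+$ means that the Georgii--Nguyen--Zessin (GNZ)
formula \cite{Geo76,NZa} holds: for every measurable $g\geq0$,
\begin{equation}\label{eq:gnz}
\E\sum_{u\in\bX}g(u,\bX\setminus u)=\E\int_{\R^d}g(u,\bX)\lambda(u,\bX)\dd u .
\end{equation}
By linearity it extends to complex $g$ when the two sides are finite for $|g|$.

The other tool is the spatial ergodic theorem (\cite{NZb}; see also
\cite[Chapter~10]{Kal}), which holds for any stationary point process. Let
$\xi_\Lambda(\bx)$ be a measure in $\Lambda$ and measurable in $\bx$, with
$\xi_{\Lambda+y}(\bx+y)=\xi_\Lambda(\bx)$ for all $y\in\R^d$ and
$\E\xi_{[0,1]^d}(\bX)<\infty$. If $(D_n)$ is an increasing sequence of cubes
whose sides tend to infinity, then
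\begin{equation}\label{eq:erg}
|D_n|^{-1}\xi_{D_n}(\bX)\longrightarrow
\E\big[\xi_{[0,1]^d}(\bX)\,\big|\,\cI\big]\qquad\text{almost surely.}
\end{equation}
If $\xi_\Lambda(\bx)=\int_\Lambda g(\bx-u)\dd u$ with $g\geq0$ bounded and
measurable, the limit equals $\E[g(\bX)\mid\cI]$.

\subsection{Main assumptions and discussion}

The assumptions are those of \cite{CM}. The function $\lambda$ has the
form~\eqref{eq:model} and has finite range $R>0$:
\begin{equation}\label{eq:range}
\lambda(u,\bx)=\lambda(u,\bx_{B(u,R)}),\qquad u\in\R^d,\ \bx\in\Omega .
\end{equation}
We fix $r\geq R$ and put $b=|B(0,r)|$. Our $\beta$ and $r$ are the
$\beta^\star$ and $\widetilde R$ of \cite{CM}. Let
\[
h(u,\bx)=\ind\big(\bx\cap B(u,r)=\emptyset\big).
\]
We call a location $u$ \emph{vacant} if $h(u,\bx)=1$, and a point $u\in\bx$
\emph{isolated} if $h(u,\bx\setminus u)=1$. The assumptions will be used only
through their consequence
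\begin{equation}\label{eq:vacant}
h(u,\bx)\,\lambda(u,\bx)=\beta\,h(u,\bx).
\end{equation}
In particular, $\lambda$ need not be bounded and $P$ need not be the only law
satisfying~\eqref{eq:gnz}.

\section{Semi-parametric estimator of $\beta$}\label{sec:estimator}

\subsection{Definition}

For a bounded Borel set $\Lambda$, define
\begin{gather*}
N_\Lambda(\bx)=\sum_{u\in\bx_\Lambda}h(u,\bx\setminus u),\qquad
V_\Lambda(\bx)=\int_\Lambda h(u,\bx)\dd u,\\
W_\Lambda(\bx)=\int_\Lambda\int_{\Lambda\cap B(u,r)}h(u,\bx)h(v,\bx)\dd v\dd u .
\end{gather*}
The estimator computed on $\Lambda$ is $N_\Lambda/V_\Lambda$. Its error is
$I_\Lambda/V_\Lambda$, where
\[
I_\Lambda=N_\Lambda-\beta V_\Lambda
\]
is an innovation in the sense of \cite{BTMH}. We also set
$\Delta_\Lambda(u,\bx)=1+\beta V_{\Lambda\cap B(u,r)}(\bx)$. Directly from the
definitions,
\begin{equation}\label{eq:delta}
1\leq\Delta_\Lambda\leq1+\beta b,\qquad
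\beta\int_\Lambda h(u,\bx)\Delta_\Lambda(u,\bx)\dd u
=\beta V_\Lambda(\bx)+\beta^2W_\Lambda(\bx).
\end{equation}

\begin{proposition}\label{prop:insert}
Under \eqref{eq:model} and \eqref{eq:range}, $I_\Lambda(\bX)$ is integrable,
and every bounded measurable $f:\Omega\to\mathbb{C}$ satisfies
\begin{equation}\label{eq:ibp}
\E\big[I_\Lambda(\bX)f(\bX)\big]
=\beta\E\int_\Lambda h(u,\bx)\big(f(\bx\cup u)-f(\bx)\big)\Big|_{\bx=\bX}\dd u .
\end{equation}
Moreover, if $u\in\Lambda$ is vacant for $\bx$, then
\begin{equation}\label{eq:insert}
I_\Lambda(\bx\cup u)-I_\Lambda(\bx)=\Delta_\Lambda(u,\bx).
\end{equation}
\end{proposition}

\begin{proof}
Take $g(u,\bx)=\ind_\Lambda(u)h(u,\bx)f(\bx\cup u)$ in~\eqref{eq:gnz}.
By~\eqref{eq:vacant}, the right-hand side for $|g|$ is at most
$\beta|\Lambda|\sup|f|$, and
\[
\E\big[N_\Lambda(\bX)f(\bX)\big]=\beta\E\int_\Lambda h(u,\bX)f(\bX\cup u)\dd u .
\]
The case $f=1$ gives $\E N_\Lambda(\bX)\leq\beta|\Lambda|$, hence the
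integrability. Subtracting $\beta\E[V_\Lambda(\bX)f(\bX)]$
gives~\eqref{eq:ibp}.

A vacant $u\in\Lambda$ is farther than $r$ from every point of $\bx$. Once
inserted, it is isolated, and the other points keep their status. So
$N_\Lambda$ increases by one. The vacant set loses exactly its intersection
with $B(u,r)$, so $V_\Lambda$ decreases by $V_{\Lambda\cap B(u,r)}(\bx)$. This
proves~\eqref{eq:insert}.
\end{proof}

\subsection{Asymptotic properties}

The process is observed in cubes $\Lambda_n$ that increase to $\R^d$. The
eroded windows $D_n=\{u:B(u,r)\subseteq\Lambda_n\}$ are again increasing cubes,
and we take $n$ large enough that $|D_n|>0$. We abbreviate the subscript $D_n$
to $n$, and a function written without its argument is evaluated at $\bX$. The
estimators of \cite{CM} are
\[
\widehat\beta_n=\frac{N_n}{V_n},\qquad
\widehat\sigma_n^2=|D_n|\,
\frac{\widehat\beta_nV_n+\widehat\beta_n^2W_n}{V_n^2}.
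\]
A ratio with denominator zero is set to zero; the proof shows that almost
surely this happens for only finitely many $n$. Finally, define the empty space
functions by $1-F(r)=\E h(0,\bX)$ and $1-F_{0,v}(r)=\E[h(0,\bX)h(v,\bX)]$, and
let
\begin{equation}\label{eq:sigma}
\sigma^2=\frac{\beta}{1-F(r)}
+\frac{\beta^2}{(1-F(r))^2}\int_{B(0,r)}\big(1-F_{0,v}(r)\big)\dd v .
\end{equation}
Let $\sigma_\cI^2$ be the same expression with $\E$ replaced by
$\E[\,\cdot\mid\cI]$. If $P$ is ergodic, then $\sigma^2_\cI=\sigma^2$ almost
surely.

\begin{proposition}[{\cite[Proposition~3.2]{CM}}]\label{prop:main}
Under \eqref{eq:model} and \eqref{eq:range}, for every $r\geq R$, the following
hold as $n\to\infty$.

\noindent(i) $\widehat\beta_n\to\beta$ almost surely.

\noindent(ii) If $P$ is ergodic, then
$|D_n|^{1/2}(\widehat\beta_n-\beta)\stackrel{d}{\longrightarrow}
\mathcal N(0,\sigma^2)$.

\noindent(iii) Whether or not $P$ is ergodic,
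$\widehat\sigma_n^2\to\sigma^2_\cI\in(0,\infty)$ almost surely, and
\[
|D_n|^{1/2}\,\frac{\widehat\beta_n-\beta}{\widehat\sigma_n}
\stackrel{d}{\longrightarrow}\mathcal N(0,1).
\]
\end{proposition}

In \cite{CM} the limit of $\widehat\sigma_n^2$ is written $\sigma^2$ in all
cases. It is derived there from limits obtained after reduction to an ergodic
law. For non-ergodic $P$ it therefore stands for the value of~\eqref{eq:sigma}
in the ergodic component from which $\bX$ is drawn, and this is
$\sigma^2_\cI$.

\appendix

\section{Proof of Proposition~\ref{prop:main}}\label{app:proof}

For every $\bx\in\Omega$, put
\begin{equation}\label{eq:pw}
p(\bx)=\limsup_{n\to\infty}\frac{V_n(\bx)}{|D_n|},\qquad
w(\bx)=\limsup_{n\to\infty}\frac{W_n(\bx)}{|D_n|}.
\end{equation}
Lemma~\ref{lem:avg} shows that $p$ and $w$ do not change when a point is
inserted, that almost surely both upper limits are limits, and that $p>0$
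almost surely. Define
\[
s_n=\frac{\beta V_n+\beta^2W_n}{|D_n|},\qquad s=\beta p+\beta^2w,\qquad
a_n=(|D_n|\,s)^{-1/2},\qquad T_n=a_nI_n,
\]
with $a_n=0$ on the null set $\{s=0\}$. Since $0\leq s_n\leq\beta(1+\beta b)$,
bounded convergence gives $\E|s_n-s|\to0$.

\begin{proof}
All three statements will follow from
\begin{equation}\label{eq:clt}
T_n\stackrel{d}{\longrightarrow}\mathcal N(0,1).
\end{equation}
To prove this, fix $\varepsilon>0$ and let $Z=\ind(s>\varepsilon)$ and
$\varphi_n(t)=\E[Ze^{itT_n}]$. As $Za_n$ is bounded and $I_n$ is integrable,
$\varphi_n$ is continuously differentiable, and $\varphi_n'(t)=i\E[I_nf]$ for
the bounded function $f=Za_ne^{itT_n}$. Inserting a point changes neither $Z$
nor $a_n$, so Proposition~\ref{prop:insert} gives
\[
\varphi_n'(t)=i\beta\E\Big[Za_ne^{itT_n}
\int_{D_n}h(u,\bX)\big(e^{ita_n\Delta_n(u,\bX)}-1\big)\dd u\Big].
\]
Replace $e^{ita_n\Delta_n}-1$ by $ita_n\Delta_n$. By~\eqref{eq:delta}, the
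right-hand side becomes $-t\E[Ze^{itT_n}s_n/s]$. Since
$|e^{iy}-1-iy|\leq y^2/2$ for real $y$, the error made is at most
$\frac12\beta t^2(1+\beta b)^2|D_n|\E[Za_n^3]$. Therefore
\[
\big|\varphi_n'(t)+t\varphi_n(t)\big|
\leq\frac{|t|}{\varepsilon}\,\E|s_n-s|
+\frac{\beta(1+\beta b)^2\,t^2}{2\,\varepsilon^{3/2}|D_n|^{1/2}},
\]
which tends to zero uniformly for $t$ in bounded sets. It follows that
\[
e^{t^2/2}\varphi_n(t)-P(s>\varepsilon)
=\int_0^te^{y^2/2}\big(\varphi_n'(y)+y\varphi_n(y)\big)\dd y\longrightarrow0 .
\]
Since $|\E e^{itT_n}-\varphi_n(t)|\leq P(s\leq\varepsilon)$, we obtain
\[
\limsup_{n\to\infty}\big|\E e^{itT_n}-e^{-t^2/2}\big|\leq2P(s\leq\varepsilon).
\]
The right-hand side tends to zero with $\varepsilon$, and L\'evy's continuity
theorem gives~\eqref{eq:clt}.

\medskip
(i) The ergodic theorem~\eqref{eq:erg} applies to $V_\Lambda$, and also to
$N_\Lambda$ because $\E N_\Lambda\leq\beta|\Lambda|$. So $I_n/|D_n|$ converges
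almost surely. Its limit is zero, because $I_n/|D_n|=T_n(s/|D_n|)^{1/2}$ tends
to zero in probability by~\eqref{eq:clt}. As $V_n/|D_n|\to p>0$, almost surely
$V_n>0$ for all large $n$, and $\widehat\beta_n-\beta=I_n/V_n\to0$.

\medskip
(ii) and (iii) By (i) and Lemma~\ref{lem:avg}, almost surely
\[
\widehat\sigma_n^2\longrightarrow\frac{\beta p+\beta^2w}{p^2}
=\frac{s}{p^2}=\sigma_\cI^2\in(0,\infty).
\]
Hence, almost surely for all large $n$,
\[
|D_n|^{1/2}\,\frac{\widehat\beta_n-\beta}{\widehat\sigma_n}
=T_n\cdot\frac{|D_n|\sqrt{s}}{V_n\,\widehat\sigma_n},
\]
and the last factor tends to one. Slutsky's lemma and~\eqref{eq:clt}
give~(iii). If $P$ is ergodic, then $\widehat\sigma_n$ tends to the constant
$\sigma$, and multiplying by $\widehat\sigma_n$ gives~(ii).
\end{proof}

\section{Auxiliary lemma}\label{app:lemma}

Parts (a) and (c) below are instances of two classical facts: spatial averages
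ignore local changes, and a Gibbs process tolerates the deletion of points.
Part~(b) is the same use of the ergodic theorem as in \cite{CM}. Part~(c) also
shows that $F(r)<1$, which is used there implicitly.

\begin{lemma}\label{lem:avg}
The functions $p$ and $w$ in~\eqref{eq:pw} have the following properties.

\noindent(a) $p(\bx\cup y)=p(\bx)$ and $w(\bx\cup y)=w(\bx)$ for all
$\bx\in\Omega$ and $y\in\R^d$.

\noindent(b) Almost surely both upper limits are limits, and
\[
p=\E\big[h(0,\bX)\,\big|\,\cI\big],\qquad
w=\E\Big[\int_{B(0,r)}h(0,\bX)h(v,\bX)\dd v\,\Big|\,\cI\Big].
\]

\noindent(c) $p>0$ almost surely.
\end{lemma}

\begin{proof}
(a) Inserting $y$ changes $h(u,\bx)$ only for $u\in B(y,r)$. So it changes
$V_n$ by at most $b$ and $W_n$ by at most $2b^2$, while $|D_n|\to\infty$.

(b) For $V_n$ this is~\eqref{eq:erg}. In $W_n$, extending the inner integral to
all of $B(u,r)$ affects only those $u$ within distance $r$ of the boundary of
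the cube $D_n$. This changes $W_n$ by $o(|D_n|)$, and~\eqref{eq:erg} applies to
the extended integral.

(c) Let $A_k$ be the set of configurations $\bx$ that satisfy $p(\bx)=0$ and
have exactly $k$ points in $B(0,r)$. By (b), conditioning on $\cI$ gives
\[
P(A_0)=\E\big[\ind(p=0)\,h(0,\bX)\big]=\E\big[\ind(p=0)\,p\big]=0 .
\]
By (a), for $u\in\bx_{B(0,r)}$ we have $\bx\setminus u\in A_k$ if and only if
$\bx\in A_{k+1}$. So the GNZ formula gives
\[
(k+1)P(A_{k+1})=\E\sum_{u\in\bX_{B(0,r)}}\ind_{A_k}(\bX\setminus u)
=\int_{B(0,r)}\E\big[\ind_{A_k}(\bX)\lambda(u,\bX)\big]\dd u ,
\]
which vanishes if $P(A_k)=0$. By induction every $A_k$ is a null set, and so is
their union $\{p=0\}$.
\end{proof}

\begin{thebibliography}{99}
\small

\bibitem{BTMH} A.~Baddeley, R.~Turner, J.~M{\o}ller and M.~Hazelton.
Residual analysis for spatial point processes.
\emph{J. R. Stat. Soc. Ser. B} 67 (2005), 617--666.

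\bibitem{CDDL} J.-F.~Coeurjolly, D.~Dereudre, R.~Drouilhet and F.~Lavancier.
Takacs--Fiksel method for stationary marked Gibbs point processes.
\emph{Scand. J. Stat.} 39 (2012), 416--443.

\bibitem{CL} J.-F.~Coeurjolly and F.~Lavancier.
Residuals and goodness-of-fit tests for stationary marked Gibbs point processes.
\emph{J. R. Stat. Soc. Ser. B} 75 (2013), 247--276.

\bibitem{CM} J.-F.~Coeurjolly and N.~Morsli.
Poisson intensity parameter estimation for stationary Gibbs point processes of
finite interaction range. arXiv:1210.4402 (2012).

\bibitem{CR} J.-F.~Coeurjolly and E.~Rubak.
Fast covariance estimation for innovations computed from a spatial Gibbs point
process. \emph{Scand. J. Stat.} 40 (2013), 669--684.

\bibitem{CJ} F.~Comets and M.~Jan\v{z}ura.
A central limit theorem for conditionally centred random fields with an
application to Markov fields. \emph{J. Appl. Probab.} 35 (1998), 608--621.

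\bibitem{Deb} N.~Deb.
Pivotal CLTs for pseudolikelihood via conditional centering in dependent random
fields. arXiv:2510.04972 (2025).

\bibitem{Der} D.~Dereudre.
Introduction to the theory of Gibbs point processes. arXiv:1701.08105 (2017).

\bibitem{Geo76} H.-O.~Georgii.
Canonical and grand canonical Gibbs states for continuum systems.
\emph{Comm. Math. Phys.} 48 (1976), 31--51.

\bibitem{GK} X.~Guyon and H.~R.~K\"unsch.
Asymptotic comparison of estimators in the Ising model.
In \emph{Stochastic Models, Statistical Methods, and Algorithms in Image
Analysis}, Lecture Notes in Statistics 74. Springer, 1992.

\bibitem{JK} J.~L.~Jensen and H.~R.~K\"unsch.
On asymptotic normality of pseudo likelihood estimates for pairwise interaction
processes. \emph{Ann. Inst. Statist. Math.} 46 (1994), 475--486.

\bibitem{Kal} O.~Kallenberg.
\emph{Foundations of Modern Probability}, 2nd edition. Springer, 2002.

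\bibitem{MW} J.~M{\o}ller and R.~P.~Waagepetersen.
\emph{Statistical Inference and Simulation for Spatial Point Processes}.
Chapman and Hall/CRC, 2004.

\bibitem{NZa} X.~X.~Nguyen and H.~Zessin.
Integral and differential characterizations of the Gibbs process.
\emph{Math. Nachr.} 88 (1979), 105--115.

\bibitem{NZb} X.~X.~Nguyen and H.~Zessin.
Ergodic theorems for spatial processes.
\emph{Z. Wahrsch. Verw. Gebiete} 48 (1979), 133--158.

\bibitem{NB} D.~Novotn\'a and V.~Bene\v{s}.
Gaussian approximation for functionals of Gibbs particle processes.
arXiv:1707.06872 (2017).

\bibitem{PSTU} G.~Peccati, J.~L.~Sol\'e, M.~S.~Taqqu and F.~Utzet.
Stein's method and normal approximation of Poisson functionals.
\emph{Ann. Probab.} 38 (2010), 443--478.

\bibitem{Ste} C.~Stein.
A bound for the error in the normal approximation to the distribution of a sum
of dependent random variables.
In \emph{Proc. Sixth Berkeley Symp. Math. Statist. Probab.}, Vol.~II (1972),
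583--602.

\bibitem{Tik} A.~N.~Tikhomirov.
On the convergence rate in the central limit theorem for weakly dependent
random variables. \emph{Theory Probab. Appl.} 25 (1980), 790--809.

\bibitem{Tor} G.~L.~Torrisi.
Probability approximation of point processes with Papangelou conditional
intensity. \emph{Bernoulli} 23 (2017), 2210--2256.

\end{thebibliography}

\end{document}
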